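\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}

\newcommand{\ee}{\mathbb{E}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\nn}{\mathbb{N}}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\qq}{\mathbb{Q}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Ent}{\mathbf{H}}

\title[Transportation inequality for stochastic wave equation]{An elementary proof of the transportation cost-information inequality for a stochastic wave equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract:}
We give a short proof of Talagrand's $T_2$ inequality, in the uniform norm on $[0,T]\times\rr^3$, for the stochastic wave equation with Lipschitz drift, bounded regular initial data and additive Gaussian noise that is white in time and has a Riesz-type covariance in space. The inequality is due to Y. Li and X. Wang. The proof combines the monotone coupling of Gaussian coordinates with one deterministic estimate. It uses neither Girsanov's theorem nor martingale representation, and it slightly improves the constant stated by Li and Wang.

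\vskip0.3cm
\noindent{\bf Keywords:} Stochastic wave equation; Monotone coupling; Transportation cost-information inequality.

\vskip0.3cm
\noindent{\bf MSC:} 60H15; 60E15.
\vskip0.3cm

\section{Introduction}

Our aim is to prove, by elementary means, Talagrand's $T_2$ inequality for the three-dimensional stochastic wave equation
\begin{equation}\label{SPDE}
\begin{cases}
\left(\frac{\partial^2}{\partial t^2}-\Delta\right)u(t,x)=b\big(u(t,x)\big)+\dot F(t,x),\\
u(0,x)=\nu_1(x),\quad \frac{\partial}{\partial t}u(0,x)=\nu_2(x),
\end{cases}
\end{equation}
on $\Lambda:=[0,T]\times\rr^3$. Here $b$ is Lipschitz, and $\dot F$ is a Gaussian noise, white in time and spatially correlated. The precise assumptions form Hypothesis (H) of Section \ref{sec framework}.

Random field solutions of stochastic wave equations were constructed by J. Walsh \cite{Walsh} in dimension one, by R. Dalang and N. Frangos \cite{DF} in dimension two, and by R. Dalang \cite{Dalang1999} in dimension three. In the last case, the regularity of the paths was obtained by R. Dalang and M. Sanz-Sol\'e \cite{DS}.

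Transportation inequalities imply concentration of measure and are closely tied to log-Sobolev inequalities, see \cite{BG,Ledoux,OV}. We fix the notation. Let $E$ be a measurable space with a jointly measurable distance $d$, which may take the value $+\infty$. For probability measures $\pp,\qq$ on $E$, put
$$
W_{2,d}^2(\pp,\qq):=\inf \ee\, d(X,Y)^2,\qquad
\Ent(\qq|\pp):=\int\log\frac{d\qq}{d\pp}\,d\qq .
$$
The infimum runs over all pairs with $X\sim\pp$ and $Y\sim\qq$, and $\Ent(\qq|\pp):=+\infty$ unless $\qq\ll\pp$.

\begin{definition}
We say that $\pp$ satisfies ${\bf T_2}(C)$ on $(E,d)$ if $W_{2,d}^2(\pp,\qq)\le 2C\,\Ent(\qq|\pp)$ for every probability measure $\qq$ on $E$.
\end{definition}

M. Talagrand \cite{Tal} proved this inequality for the standard Gaussian measure, and D. Feyel and A.S. \"Ust\"unel \cite{FU} proved it on Wiener space. For diffusions, the usual tool is Girsanov's theorem together with martingale representation, see H. Djellout {\it et al.} \cite{DGW} and \cite{Ust}. The same tool was applied to parabolic equations by B. Boufoussi and S. Hajji \cite{BH}, by D. Khoshnevisan and A. Sarantsev \cite{KS}, and by S. Shang and T. Zhang \cite{SZ}. A second method carries the Gaussian inequality through a Lipschitz map \cite[Lemma 2.1]{DGW}. S. Riedel \cite{Rie} used it for differential equations with Gaussian drivers, and suggested applying it to stochastic partial differential equations. See \cite{BHT,GJ} for developments in that direction.

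For Eq. \eqref{SPDE}, Y. Li and X. Wang \cite[Theorem 2.1]{LW} stated ${\bf T_2}(C)$ in the uniform norm, under (H), with
$$C=TM(T)e^{T^4K^2/2},$$
where $K$ is the Lipschitz constant of $b$ and $M(T)$ is defined in \eqref{eq M}. Their proof rests on a Girsanov representation of all measures that are absolutely continuous with respect to the law of $u$. The factor $2$ in their inequality (20) is omitted in the subsequent Gronwall step. When it is restored, the argument gives $2TM(T)e^{T^4K^2}$.

We prove their theorem with the stated constant, and in fact with $T^4K^2/3$ in the exponent. We follow the second method, so no stochastic calculus is needed once the solution is given. The probabilistic step is Talagrand's coupling, whose short proof we include. Our contribution is the deterministic estimate of Lemma \ref{lem det}. If the value of the constant is of no interest, even that estimate reduces to one line, see Remark \ref{rem cosh}.

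Section 2 describes the equation and states the result. Section 3 contains the proof.

\section{Framework and main result}\label{sec framework}

\subsection{Framework}
The spatial covariance of the noise is a function $f\ge0$ which is the Fourier transform of a non-negative tempered measure $\mu$ on $\rr^3$. Write $\widehat\phi(\xi)=\int e^{-2\pi i\xi\cdot x}\phi(x)dx$. Let $\HH$ be the completion of the real Schwartz space for the inner product
\begin{equation}\label{eq H}
\langle\phi,\psi\rangle_\HH:=\iint\phi(x)f(x-y)\psi(y)\,dxdy=\int\widehat\phi\;\overline{\widehat\psi}\,d\mu .
\end{equation}
Let $\HH_T:=L^2([0,T];\HH)$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. The noise is the centered Gaussian family $\{F(h),h\in\HH_T\}$ with $\ee[F(h)F(h')]=\langle h,h'\rangle$. As in \cite{LW}, we assume the following.

\vskip0.3cm
{\bf Hypothesis (H)}:
\begin{itemize}
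\item[(H.1)] For some $K>0$, $|b(x)-b(y)|\le K|x-y|$ for all $x,y\in\rr$.
\item[(H.2)] $f(x)=\varphi(x)|x|^{-\beta}$ with $0<\beta<2$, where $\varphi\in\CC^1(\rr^3)$ is positive and bounded, and $\nabla\varphi$ is bounded and H\"older continuous.
\item[(H.3)] $\nu_1\in\CC^2(\rr^3)$, the functions $\nu_1,\nabla\nu_1,\nu_2$ are bounded, and $\Delta\nu_1,\nu_2$ are H\"older continuous.
\end{itemize}
\vskip0.3cm

The fundamental solution $G(t)$ is the uniform measure of total mass $t$ on the sphere $\{|x|=t\}$. Its Fourier transform is
$$S_t(\xi):=\frac{\sin(2\pi t|\xi|)}{2\pi|\xi|}.$$
Under (H.2) we have (see \cite{Dalang2009})
\begin{equation}\label{eq M}
M(T):=\sup_{0\le t\le T}m(t)<\infty,\qquad\text{where } m(t):=\int S_t^2\,d\mu .
\end{equation}
By dominated convergence, the mollifications of $G(t)$ converge in $\HH$, so $G(t)\in\HH$. For $p=(t,x)\in\Lambda$, we regard the kernel of the backward light cone both as a vector of $\HH_T$ and as a positive measure on $\Lambda$:
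$$
g_p(s):={\bf 1}_{\{s\le t\}}G(t-s,x-\cdot),\qquad
\Gamma_p(ds,dy):={\bf 1}_{\{s\le t\}}G(t-s,x-dy)\,ds .
$$
The map $p\mapsto g_p$ is continuous. This follows from the continuity of translations in $L^2$ for the variable $t$, and from dominated convergence in \eqref{eq H} for the variable $x$. Since $f$ and the mollifications of $G$ are non-negative,
\begin{equation}\label{eq pos}
\langle g_p,g_q\rangle\ge0\qquad\text{for all }p,q\in\Lambda .
\end{equation}
Put $\GG\phi(p):=\int\phi\,d\Gamma_p$. The operator $\GG$ preserves positivity and continuity. Since $G(t)$ has mass $t$,
\begin{equation}\label{eq mass}
\GG^n1(t,x)=\frac{t^{2n}}{(2n)!}.
\end{equation}

By \cite{DS}, under (H) Eq. \eqref{SPDE} has a unique random field solution $u$. It is measurable with respect to the noise, it has a continuous version, and for each $p\in\Lambda$,
\begin{equation}\label{eq mild}
u(p)=w(p)+F(g_p)+\GG[b(u)](p)\qquad\text{a.s.}
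\end{equation}
Here $w=\frac{\partial}{\partial t}(G(t)*\nu_1)+G(t)*\nu_2$ is deterministic.

\subsection{Main results}
We equip the space $\CC(\Lambda)$ of continuous functions with the $\sigma$-field generated by the evaluations. This is the Borel $\sigma$-field of the Polish topology of locally uniform convergence. The uniform distance
$$\|\phi-\psi\|_\infty:=\sup_{p\in\Lambda}|\phi(p)-\psi(p)|\in[0,\infty]$$
is jointly measurable, being a supremum over a countable dense set. Denote by $\pp_\nu$ the law of $u$ on $\CC(\Lambda)$.

\begin{thm}\label{thm main}
Assume (H). Then $\pp_\nu$ satisfies ${\bf T_2}(C)$ on $(\CC(\Lambda),\|\cdot\|_\infty)$ with
$$C=C(T,K):=TM(T)e^{T^4K^2/3},$$
and hence also with $C=TM(T)e^{T^4K^2/2}$.
\end{thm}

Concentration follows by the argument of S. Bobkov and F. G\"otze \cite{BG}.

\begin{cor}
Assume (H). Let $U\in L^1(\pp_\nu)$ be $L$-Lipschitz for $\|\cdot\|_\infty$, with $L>0$, and let $C=C(T,K)$. Then, for $r\ge0$,
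$$
\ee^{\pp_\nu}e^{U-\ee^{\pp_\nu}U}\le e^{CL^2/2},\qquad
\pp_\nu\big(U-\ee^{\pp_\nu}U>r\big)\le e^{-r^2/(2CL^2)} .
$$
\end{cor}

Indeed, by truncation and Fatou's lemma we may take $U$ bounded and centered. Let $d\qq=Z^{-1}e^Ud\pp_\nu$ be a probability measure and $H=\Ent(\qq|\pp_\nu)$. Then $\log Z=\ee^\qq U-H\le L\sqrt{2CH}-H\le CL^2/2$. The tail bound follows from Markov's inequality applied to multiples of $U$.

\section{The proof}

\subsection{Two lemmas}
Let $\gamma_1$ be the standard Gaussian law on $\rr$, and $\gamma:=\gamma_1^{\otimes\nn}$. The first lemma and its proof are Talagrand's \cite{Tal}, written with the Knothe--Rosenblatt coupling.

\begin{lem}\label{lem Tal}
For every probability measure $\lambda$ on $\rr^\nn$ with $\Ent(\lambda|\gamma)<\infty$, there are $X\sim\gamma$ and $Y\sim\lambda$ such that $\ee\sum_{k}(Y_k-X_k)^2\le2\Ent(\lambda|\gamma)$.
\end{lem}

\begin{proof}
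First let $\eta$ be a law on $\rr$ with $\Ent(\eta|\gamma_1)<\infty$. It has a density $\rho$ and a finite second moment. Let $\tau=\tau_\eta$ be the non-decreasing map carrying $\gamma_1$ to $\eta$, and let $\phi$ be the density of $\gamma_1$. Differentiating $\int_{-\infty}^{\tau(x)}\rho=\int_{-\infty}^x\phi$ gives $\rho(\tau)\tau'=\phi$ a.e. Monotonicity and integration by parts give $\int\tau'd\gamma_1\le\int\phi\,d\tau=\int x\tau\,d\gamma_1$. Since $-\log\tau'\ge1-\tau'$ and $\int x^2d\gamma_1=1$,
$$
\Ent(\eta|\gamma_1)=\int\Big(\frac{\tau^2-x^2}{2}-\log\tau'\Big)d\gamma_1\ge\frac12\int(\tau-x)^2d\gamma_1 .
$$

Now take $X\sim\gamma$ and define successively $Y_k:=\tau_{\lambda_k}(X_k)$, where $\lambda_k$ is the conditional law under $\lambda$ of the $k$-th coordinate, given that the earlier ones equal $Y_1,\dots,Y_{k-1}$. As $X_k$ is independent of $Y_1,\dots,Y_{k-1}$, we have $Y\sim\lambda$ and $\ee(Y_k-X_k)^2\le2\ee\,\Ent(\lambda_k|\gamma_1)$. By the chain rule, $\sum_{k\le n}\ee\,\Ent(\lambda_k|\gamma_1)$ is the relative entropy of the first $n$ coordinates, which is at most $\Ent(\lambda|\gamma)$.
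\end{proof}

The second lemma measures the effect of shifting the noise.

\begin{lem}\label{lem det}
Assume (H). Let $h\in\HH_T$ and $u_1,u_2\in\CC(\Lambda)$ satisfy
\begin{equation}\label{eq diff}
u_1(p)-u_2(p)=\langle g_p,h\rangle+\GG[b(u_1)-b(u_2)](p),\qquad p\in\Lambda .
\end{equation}
Then $\|u_1-u_2\|_\infty^2\le C(T,K)\|h\|^2$.
\end{lem}

\begin{proof}
Put $D:=u_1-u_2$, $I(p):=\langle g_p,h\rangle$, $a:=KT^2$ and $M:=M(T)$. By (H.1), $b(u_1)-b(u_2)=\theta D$ for a Borel function $\theta$ with $|\theta|\le K$. Thus $D=I+\GG(\theta D)$. Substituting this identity into itself, we get
\begin{equation}\label{eq twice}
|D|\le|I+\GG(\theta I)|+K^2\GG^2|D| .
\end{equation}

To bound the first term, fix $p=(t,x)$ and put $v:=\|g_p\|^2=\int_0^tm(r)dr$. We have
$$
I(p)+\GG(\theta I)(p)=\langle g_p+k,h\rangle,\qquad k:=\int\theta(q)g_q\,\Gamma_p(dq).
$$
The measure $\Gamma_p$ has mass $t^2/2$, and $\|g_q\|^2\le v$ on its support. Hence $\|k\|^2\le a^2v/4$. For $q=(s,y)$ with $s\le t$, \eqref{eq H} gives
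$$
\langle g_p,g_q\rangle=\int_0^sdr\int S_{t-r}S_{s-r}\cos\big(2\pi\xi\cdot(x-y)\big)\,\mu(d\xi).
$$
Integration against $G(t-s,x-dy)$ turns the cosine into $S_{t-s}$. So, by \eqref{eq pos},
\begin{equation}\label{eq cross}
\langle g_p,k\rangle\le K\int\langle g_p,g_q\rangle\,\Gamma_p(dq)
=K\int_0^tds\int_0^sdr\int S_{t-s}S_{s-r}S_{t-r}\,d\mu .
\end{equation}
Now observe that
$$
S_\alpha S_\ell S_{\alpha+\ell}=\int_0^\ell\big(S_{\alpha+\sigma}^2-S_\sigma^2\big)d\sigma ,
$$
because both sides vanish at $\ell=0$ and have $\ell$-derivative $S_\alpha S_{\alpha+2\ell}$. With $\alpha=t-s$ and $\ell=s-r$, the $\mu$-integral in \eqref{eq cross} therefore equals
$$
\int_0^\ell\big(m(\alpha+\sigma)-m(\sigma)\big)d\sigma\le\int_0^t\big(M-m(\sigma)\big)d\sigma=tM-v .
$$
It follows that $2\langle g_p,k\rangle\le a(tM-v)$. Since $v\le tM$ and $a\le1+a^2/4$,
$$
\|g_p+k\|^2\le\Big(1+\frac{a^2}4\Big)v+a(tM-v)\le\Big(1+\frac{a^2}4\Big)tM\le e^{a^2/4}\,TM .
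$$

Thus \eqref{eq twice} gives $|D|\le A+K^2\GG^2|D|$ with $A:=e^{a^2/8}\sqrt{TM}\,\|h\|$. We iterate this inequality. The remainder $K^{2n}\GG^{2n}|D|(p)$ tends to $0$ by \eqref{eq mass}, because $D$ is bounded on the compact solid backward cone of $p$. As $(4n)!\ge24^nn!$,
$$
\|D\|_\infty\le A\sum_{n\ge0}\frac{a^{2n}}{(4n)!}\le Ae^{a^2/24}=e^{a^2/6}\sqrt{TM}\,\|h\| .
\qedhere
$$
\end{proof}

\subsection{The proof of Theorem \ref{thm main}}

\begin{proof}
Let $\{e_k\}$ be an orthonormal basis of $\HH_T$. The sequence $\zeta:=(F(e_k))_{k\ge1}$ has law $\gamma$, and $F(h)=\sum_k\langle h,e_k\rangle\zeta_k$ a.s. for each $h\in\HH_T$. So $\zeta$ generates the noise, and $u=\Psi(\zeta)$ a.s. for some measurable map $\Psi:\rr^\nn\to\CC(\Lambda)$. By \eqref{eq mild}, for each $p$ and $\gamma$-almost every $z$,
\begin{equation}\label{eq Psi}
\Psi(z)(p)=w(p)+\sum_k\langle g_p,e_k\rangle z_k+\GG[b(\Psi(z))](p).
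\end{equation}

Let $\Ent(\qq|\pp_\nu)<\infty$, and set $\lambda:=\big(\frac{d\qq}{d\pp_\nu}\circ\Psi\big)\cdot\gamma$. Then $\Psi$ carries $\lambda$ to $\qq$, and $\Ent(\lambda|\gamma)=\Ent(\qq|\pp_\nu)$. Take $X,Y$ from Lemma \ref{lem Tal}, and put
$$
u_1:=\Psi(Y)\sim\qq,\qquad u_2:=\Psi(X)\sim\pp_\nu,\qquad h:=\sum_k(Y_k-X_k)e_k .
$$
Then $h\in\HH_T$ a.s., and $\ee\|h\|^2\le2\Ent(\qq|\pp_\nu)$. Since $\lambda\ll\gamma$, \eqref{eq Psi} holds a.s. at both $z=X$ and $z=Y$. Subtracting, we obtain \eqref{eq diff} a.s. for each $p$. Both sides of \eqref{eq diff} are continuous in $p$, so a.s. it holds for all $p$. Lemma \ref{lem det} now gives
$$
W_{2,\|\cdot\|_\infty}^2(\pp_\nu,\qq)\le\ee\|u_1-u_2\|_\infty^2\le C(T,K)\,\ee\|h\|^2\le2C(T,K)\,\Ent(\qq|\pp_\nu).
\qedhere
$$
\end{proof}

\begin{remark}\label{rem cosh}
From \eqref{eq diff} one has at once $|D|\le\sqrt{TM}\,\|h\|+K\GG|D|$, and iteration gives $\|D\|_\infty\le\sqrt{TM}\cosh(\sqrt a)\|h\|$. Using this in place of Lemma \ref{lem det} proves ${\bf T_2}(C)$ under (H) with
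$$C=TM(T)\cosh^2(T\sqrt K).$$
This is always below the value $2TM(T)e^{T^4K^2}$ given by the argument of \cite{LW}, and it is below $C(T,K)$ when $a$ is large. However, $\cosh^2\sqrt a=1+a+O(a^2)$ exceeds $e^{a^2/2}$ for small $a>0$. The estimate of the cross term \eqref{eq cross} serves only to remove this linear term, and so to reach the constant stated in \cite{LW} for all $T$ and $K$.
\end{remark}

\end{document}
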